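# Optimal Orthonormal Wavelets for Denoising α-Stable Lévy Processes with α ≤ 1

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider coefficient-wise wavelet denoising of a symmetric-α-stable (SαS) Lévy process in additive white Gaussian noise. Pad, Alishahi, and Unser expressed the mean error, in the wavelet domain, through the $L_\alpha$-(pseudo)norm of the primitive of the wavelet, and compared particular wavelets numerically. For $0<\alpha\le1$, we find the exact minimum of this error over all real dyadic orthonormal wavelets whose primitive lies in $L_\alpha$. At every noise level, the only minimizer is the Haar wavelet, up to sign and integer shift. No smoothness, compact support, or multiresolution structure is assumed. The range of α is sharp: for each $1<\alpha\le2$, a continuous wavelet with a four-tap filter does strictly better than Haar. For self-similar Cauchy processes ($\alpha=1$) of any integer order γ, we also prove that the error of the Battle–Lemarié wavelet of order γ is within a factor $(1-4^{-\gamma})^{-1}$ of the infimum over real orthonormal wavelets.**

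***Index Terms*— Haar wavelet, spline wavelets, Lévy processes, α-stable random variables, denoising, sharp inequalities.**

## I. Introduction

The SαS Lévy processes are the heavy-tailed relatives of Brownian motion [2]. Together with their integrals, they are standard models of sparse self-similar signals, and they become sparser as α decreases [3]. Such signals are commonly denoised by shrinking their wavelet coefficients one at a time [4]. This raises the question of which wavelet to use.

Pad, Alishahi, and Unser [1] turned this question into a deterministic one. Their main result writes the mean of the averaged estimation error (MAEE) as an increasing function of $\|\phi\|_\alpha$, where $\phi$ is the γth-order primitive of the mother wavelet. They minimized this criterion within the Meyer family, numerically for $\alpha<2$ and exactly for $\alpha=2$, where ideal filters are optimal (see also [6]). For Lévy processes, Haar was the best of the wavelets they tested when $\alpha\lesssim1.3$. Their formula ranks any two wavelets, but it does not say how small the error can be.

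Earlier, Pad and Unser [5] had optimized orthogonal transforms of finite blocks of samples by gradient descent, and had found the Haar basis for $\alpha\le1$. That optimality is a numerical finding; the accompanying theorem compares wavelets with the cosine transform. In approximation theory, $\|\phi\|_\alpha$ with $\alpha\ge1$ is the best constant in a bound on wavelet coefficients. Such constants and their Fourier-domain variants have been estimated for the Daubechies and spline families [7]–[9]. We know of no earlier determination of the minimum over all orthonormal wavelets for any $\alpha<2$.

Our goal is to determine this minimum for Lévy processes with $\alpha\le1$. We prove that the primitive of every real orthonormal wavelet satisfies

$$\int_{\mathbb R}|\phi(x)|^\alpha\,\mathrm dx\ \ge\ \frac{2^{-\alpha}}{1+\alpha},\qquad 0<\alpha\le1,$$

with equality only for Haar, and that this inequality fails for every $\alpha\in(1,2]$.

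The proof rests on two auxiliary theorems. The first extracts two identities from the orthonormality and completeness of the wavelet system. It uses the fiber decomposition behind the wavelet dimension function [11], and it borrows from the theory of $n$-widths the idea of testing against a suitably placed perfect spline [10]. The second converts these identities into a sharp $L_\alpha$ bound. It works by adding a correction of known mean, a device familiar from ergodic optimization [12].

Sections II and III fix the notation and state the problem. Sections IV and V contain the auxiliary theorems. The main result is proved in Section VI, and Section VII treats Cauchy processes of higher order. The remaining proofs are in the appendices.

## II. Notations and Preliminaries

### A. Notations

We write $\hat f(\omega)=\int f(x)\mathrm e^{-\mathrm j\omega x}\mathrm dx$ and $\mathrm{sq}(x)=(-1)^{\lfloor x\rfloor}$. The periodization and the antiperiodization of $f\in L_1(\mathbb R)$ are

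$$\mathrm Pf(x)=\sum_{k\in\mathbb Z}f(x+k),\qquad \mathrm Af(x)=\sum_{k\in\mathbb Z}(-1)^kf(x+k).$$

Their Fourier coefficients are the values of $\hat f$ on $2\pi\mathbb Z$ and on $\Omega=\pi+2\pi\mathbb Z$, respectively. The tent function is $T(x)=\max\{0,\min\{x,1-x\}\}$, and the Haar wavelet is $\psi_{\mathrm H}=T'$.

### B. Orthonormal Wavelets

A *wavelet* is a real function $\psi$ such that the $\psi_{ik}=2^{i/2}\psi(2^i\cdot-k)$, $i,k\in\mathbb Z$, form an orthonormal basis of $L_2(\mathbb R)$. Every wavelet satisfies, for almost every ω and all $i\ge0$ [11],

$$\sum_{k\in\mathbb Z}\hat\psi\big(2^i(\omega+2\pi k)\big)\overline{\hat\psi(\omega+2\pi k)}=\delta_{i0},\tag{1}$$

$$\sum_{l\in\mathbb Z}|\hat\psi(2^l\omega)|^2=1.\tag{2}$$

For a positive integer γ, let $\mathcal W_\alpha^\gamma$ be the set of wavelets that have a γ-fold primitive $\phi$ in $L_\alpha(\mathbb R)$. This primitive is unique. If $\gamma=1$, it is uniformly continuous and therefore vanishes at infinity. In particular, $\mathcal W_\alpha^1\subset\mathcal W_1^1$ for $\alpha\le1$.

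## III. Problem Formulation

Let $s$ satisfy $\mathrm D^\gamma s=w$, where $w$ is an SαS white noise with dispersion $a^\alpha>0$. The case $\gamma=1$ is the Lévy process. We observe $s$ in independent white Gaussian noise of variance $\sigma^2>0$.

Up to sign, the wavelet coefficients of $s$ are the stable integrals $\langle w,2^{i(1/2-\gamma)}\phi(2^i\cdot-k)\rangle$. These exist exactly when $\phi\in L_\alpha$ [2], so $\mathcal W_\alpha^\gamma$ is the natural class of competitors.

Let $\mathrm{MMSE}(a,\sigma)$ be the minimum mean-square error for a scalar SαS variable of dispersion $a^\alpha$ in Gaussian noise of variance $\sigma^2$. Scale $i$ has $2^i$ coefficients per unit length. The best coefficient-wise denoiser therefore has the error $\mathrm{MAEE}(\psi)=\mathcal E(\|\phi\|_\alpha)$ per unit length, where

$$\mathcal E(t)=\sum_{i\in\mathbb Z}2^i\,\mathrm{MMSE}\big(2^{i(\frac12-\frac1\alpha-\gamma)}at,\sigma\big).\tag{3}$$

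This is formula (56) of [1], where it is identified with the time-averaged error under decay and vanishing-moment assumptions. As in [1, Remark 2], we take the wavelet-domain expression as the definition of the error. It is then meaningful on all of $\mathcal W_\alpha^\gamma$, and our problem is to minimize it there.

*Lemma 1: The function $\mathcal E$ is finite and strictly increasing on $(0,\infty)$, and $\mathcal E(ct)\le c^2\mathcal E(t)$ for $c\ge1$.*

See Appendix A for the proof.

## IV. Periodizations of the Primitive of a Wavelet

Define $b_\gamma>0$ by

$$b_\gamma^2=4\sum_{\xi\in\Omega}|\xi|^{-2\gamma-2}=\frac{8}{\pi^{2\gamma+2}}\sum_{n\ge0}\frac1{(2n+1)^{2\gamma+2}}.$$

Then $b_1^2=1/12$ and $b_\gamma<\pi^{-\gamma}$.

*Theorem 1: Let $\psi\in\mathcal W_1^\gamma$ and $m=\|\phi\|_1$. Suppose either that $m^2<(1-4^{-\gamma})\pi^{-2\gamma}$, or that $\gamma=1$ and $m\le1/3$.*

1) *There is $\tau\in\mathbb R$ such that the numbers $c_{ik}=\int\phi(y)\,\mathrm{sq}(2^{-i}(y+k)-\tau)\,\mathrm dy$ satisfy*

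$$b_\gamma^2=\sum_{i\ge0}4^{-i\gamma}\,2^{-i}\sum_{k=0}^{2^i-1}c_{ik}^2\ \le\ \Big(\int_0^1|\mathrm A\phi|\Big)^2+\frac{m^2}{4^\gamma-1}.\tag{4}$$

2) *If $\gamma=1$, then almost everywhere $|\mathrm A\phi|\le1/2$ and, with a fixed sign,*

$$\mathrm P\phi(x)=\int_{\mathbb R}\phi\ \pm\ \tfrac12\,\mathrm A\phi\big(2x-\tfrac12\big).\tag{5}$$

The proof is in Appendix B. The size restriction on $m$ will be harmless, since a wavelet that violates it cannot be optimal.

*Corollary 1: Every $\psi\in\mathcal W_1^\gamma$ satisfies $\|\phi\|_1\ge(1-4^{-\gamma})^{1/2}b_\gamma$.*

Indeed, if $m$ were smaller, Theorem 1 would apply. Since $|c_{ik}|\le m$, (4) would give $b_\gamma^2\le m^2/(1-4^{-\gamma})$, a contradiction.

## V. A Sharp Inequality in $L_\alpha$

For $\alpha<1$, we must rule out that $\phi$ lowers its $L_\alpha$-(pseudo)norm by concentrating its mass. Relation (5) prevents this. The next theorem makes no reference to wavelets, and it is normalized so that $f=2T$ is extremal.

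*Theorem 2: Let $0<\alpha<1$ and $\rho\ge2/3$. Let $f\in L_1(\mathbb R)$ be real. Suppose that, almost everywhere and with a fixed sign,*

$$|f|\le1.1,\qquad|\mathrm Af|\le1,\qquad \mathrm Pf(x)=\tfrac12\big(\rho\pm\mathrm Af(2x-\tfrac12)\big),\tag{6}$$

*and that*

$$0.7\int_0^1|\mathrm Af|+0.3\int_{\mathbb R}|f|\ \ge\ \tfrac12.\tag{7}$$

*Then $\int|f|^\alpha\ge1/(1+\alpha)$. Equality requires $\rho=1$ and $f\ge0$ almost everywhere.*

We prove this in Appendix C. To check its hypotheses, we use an elementary inequality of the type studied by Sz.-Nagy [13], which is proved in Appendix D.

*Lemma 2: Let $0<\alpha<1$ and $\beta=1-\alpha$. Let $u\ge0$ be a nonzero function in $L_1(\mathbb R)$ with $u'\in L_2(\mathbb R)$. Put $X=2\int u$ and $E=\frac14\int u'^2$. Then*

$$(1+\alpha)\int u^\alpha\ \ge\ X\Big(\frac{3}{5XE}\Big)^{\beta/3}.$$

## VI. The Optimal Wavelet for Lévy Processes

*Theorem 3: Let $\gamma=1$.*

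1) *If $0<\alpha\le1$, every $\psi\in\mathcal W_\alpha^1$ satisfies*

$$\int_{\mathbb R}|\phi|^\alpha\ \ge\ \frac{2^{-\alpha}}{1+\alpha},\tag{8}$$

*with equality if and only if $\psi=\pm\psi_{\mathrm H}(\cdot-k)$ for some $k\in\mathbb Z$. Hence, for all $a,\sigma>0$, these wavelets are the only minimizers of the MAEE, and*

$$\min_{\psi\in\mathcal W_\alpha^1}\mathrm{MAEE}(\psi)=\sum_{i\in\mathbb Z}2^i\,\mathrm{MMSE}\Big(\frac{2^{-i(\frac12+\frac1\alpha)}a}{2(1+\alpha)^{1/\alpha}},\sigma\Big).$$

2) *If $1<\alpha\le2$, there is a continuous, compactly supported wavelet with a four-tap filter whose MAEE is strictly less than that of $\psi_{\mathrm H}$ for all $a,\sigma>0$.*

*Proof:* Part 2 is proved in Appendix E. In Part 1, the right-hand side of (8) equals $\int T^\alpha$. By Lemma 1, it suffices to prove (8) and to identify the cases of equality.

### A. The Case α = 1

Corollary 1 gives $m=\|\phi\|_1\ge1/4$, which is (8).

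Suppose that $m=1/4$. Theorem 1 applies, and (4) forces $|c_{ik}|=m$ for $i\ge0$ and $0\le k<2^i$. This extends to all $k\in\mathbb Z$ because $c_{i,k+2^i}=-c_{ik}$. Thus each function $\phi(y)\,\mathrm{sq}(2^{-i}(y+k)-\tau)$ is either nonnegative almost everywhere or nonpositive almost everywhere.

Take $y_1<y_2$ at which $\phi$ is nonzero, and choose $i$ with $2^i>y_2-y_1+1$. The square wave jumps at the points of $2^i\tau-k+2^i\mathbb Z$. For some $k$, no jump lies in $[y_1,y_2]$, so $\phi(y_1)$ and $\phi(y_2)$ have the same sign. If $y_2-y_1>1$, another $k$ places exactly one jump in $[y_1,y_2]$, at an interior point. The signs would then be opposite, which is impossible.

After a change of sign, $\phi$ is therefore nonnegative and supported in an interval $[c,c+1]$. Both sides of (5) are now continuous. Adding (5) at $x=c$ and at $x=c+\frac12$ gives $\phi(c+\frac12)=\frac12$. Since $\|\phi'\|_2=1$, equality holds in the Cauchy–Schwarz inequality on both halves of $[c,c+1]$. Hence $\phi=T(\cdot-c)$.

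Finally, (5) at $x=c$ gives $|\mathrm A\phi(2c-\frac12)|=\frac12$. This means that $2c-\frac12\in c+\frac12+\mathbb Z$, so $c\in\mathbb Z$.

### B. The Case α < 1

Put $\beta=1-\alpha$ and $f=2\phi$, so that $\|f'\|_2=2$. Choose the sign of ψ so that $\rho=2\int f\ge0$. We assume that

$$(1+\alpha)\int|f|^\alpha\le1\tag{9}$$

and show that ψ is an integer shift of $\psi_{\mathrm H}$. To do so, we verify the hypotheses of Theorem 2.

*The mass of $f$.* Let $X=2\int|f|=4m$. The case $\alpha=1$ gives $X\ge1$. Lemma 2 for $u=|f|$, together with (9), gives

$$X^2\le X^{3-\beta}\le(5/3)^\beta\le5/3.$$

Thus $X<4/3$, so $m<1/3$ and Theorem 1 applies. Its second part yields the last two conditions in (6).

With $Y=2\int_0^1|\mathrm Af|$, inequality (4) reads $Y\ge\sqrt{(4-X^2)/3}$. This concave function of $X$ equals $1$ at $X=1$ and exceeds $6/7$ at $X=4/3$. Hence $Y\ge1-\frac37(X-1)$, which is (7).

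*The height of $f$.* With $q=1+\alpha/2$, the Cauchy–Schwarz inequality and (9) give

$$\|f\|_\infty^q\le\frac q2\int|f|^{\alpha/2}|f'|\le\frac{q}{\sqrt{1+\alpha}}\le\sqrt{9/8}.$$

Therefore $\|f\|_\infty<1.1$.

*The mean of $f$.* Suppose that $\rho<2/3$. Let $X_\pm$ and $E_\pm$ be the quantities of Lemma 2 for the positive and negative parts of $f$. Then $E_++E_-=1$ and $X_\pm=(X\pm\rho)/2\ge q_\pm$, where $q_\pm=(1\pm\rho)/2$. Apply Lemma 2, then Jensen's inequality with weights $q_\pm$, then the Cauchy–Schwarz inequality:

$$\begin{aligned}(1+\alpha)\int|f|^\alpha&\ge\Big(\frac35\Big)^{\beta/3}\sum_\pm q_\pm\big(\sqrt{q_\pm E_\pm}\big)^{-2\beta/3}\\&\ge\Big(\frac35\Big)^{\beta/3}\Big(\sum_\pm q_\pm^{3/2}E_\pm^{1/2}\Big)^{-2\beta/3}\ge\Big(\frac{3}{5(q_+^3+q_-^3)}\Big)^{\beta/3}.\end{aligned}$$

Since $q_+^3+q_-^3=(1+3\rho^2)/4<7/12<3/5$, this contradicts (9). Hence $\rho\ge2/3$.

Theorem 2 now shows that (9) is an equality, with $f\ge0$ and $\rho=1$. Then $\|\phi\|_1=1/4$, and the case $\alpha=1$ identifies ψ. ∎

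*Remark 1:* Part 2 is consistent with the comparison in [1, Section VIII], which covers the Meyer and Daubechies wavelets only. The wavelets constructed in Appendix E are small perturbations of Haar. The exact threshold for the optimality of Haar is $\alpha=1$, not the value near $1.3$ seen within those families.

## VII. Spline Wavelets for Cauchy Processes of Higher Order

Corollary 1 holds for every order γ, and splines nearly attain it. Let $\psi_\gamma^{\mathrm{BL}}$ be the Battle–Lemarié wavelet of order γ, which is piecewise polynomial of degree $\gamma-1$ [14].

*Theorem 4: Let $\alpha=1$ and let γ be a positive integer. Then $\psi_\gamma^{\mathrm{BL}}\in\mathcal W_1^\gamma$, and its γ-fold primitive has $L_1$-norm at most $b_\gamma$. Consequently, for all $a,\sigma>0$,*

$$\mathrm{MAEE}(\psi_\gamma^{\mathrm{BL}})\ \le\ \frac{1}{1-4^{-\gamma}}\ \inf_{\psi\in\mathcal W_1^\gamma}\mathrm{MAEE}(\psi).$$

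The norm bound is proved in Appendix F. The error bound then follows from Corollary 1 and Lemma 1. For $\gamma=2$, $3$, and $4$, the spline wavelet thus exceeds the best possible wavelet error by at most $6.7\%$, $1.6\%$, and $0.4\%$, respectively.

## VIII. Summary and Conclusion

We have minimized the error formula of [1] over all real orthonormal wavelets for SαS Lévy processes with $\alpha\le1$. Up to sign and integer shift, Haar is the unique solution, and it is not optimal for any larger α. For Cauchy processes of integer order, the matched spline wavelet is optimal up to a factor that tends to one exponentially with the order.

These results concern coefficient-wise denoising in dyadic wavelet bases. They do not cover estimators that exploit dependencies between coefficients. The optimal wavelet for Lévy processes with $1<\alpha<2$ remains undetermined.

## Appendix A: Proof of Lemma 1

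We have $\mathrm{MMSE}(a,\sigma)\le\sigma^2$. By [1, Theorem 2], also $\mathrm{MMSE}(a,\sigma)=o(a^{\alpha-\epsilon})$ as $a\to0$, for every $\epsilon>0$. Since $\gamma\ge1$, the series (3) converges.

For strict monotonicity, we refine the argument of [1]. Let $a_1>a_2>0$, and write the observation as $Y=X_2+X_3+Z$. The summands are independent, $Z$ is the Gaussian noise, and $X_2,X_3$ are SαS with dispersions $a_2^\alpha$ and $a_1^\alpha-a_2^\alpha$. Then

$$\mathrm{MMSE}(a_1,\sigma)=\mathbb E\big(Z-\mathbb E[Z|Y]\big)^2\ge\mathbb E\big(Z-\mathbb E[Z|Y,X_3]\big)^2=\mathrm{MMSE}(a_2,\sigma).$$

Here $\mathbb E[Z|Y,X_3]=-\sigma^2(p'/p)(Y-X_3)$, where $p$ is the density of $X_2+Z$. Equality would make this a function of $Y$ alone. As $(Y,X_3)$ has a positive density on $\mathbb R^2$, the function $p'/p$ would be constant. This is impossible for a probability density on $\mathbb R$.

Finally, for $c\ge1$,

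$$\mathrm{MMSE}(ca,\sigma)=c^2\,\mathrm{MMSE}(a,\sigma/c)\le c^2\,\mathrm{MMSE}(a,\sigma),$$

because additional independent noise cannot reduce the error. ∎

## Appendix B: Proof of Theorem 1

The function $\hat\psi(\omega)=(\mathrm j\omega)^\gamma\hat\phi(\omega)$ is continuous and satisfies $|\hat\psi(\omega)|\le m|\omega|^\gamma$. By (1) and Fatou's lemma,

$$\sum_k|\hat\psi(\omega+2\pi k)|^2\le1\quad\text{for every }\omega.\tag{10}$$

For $\xi-\eta\in2\pi\mathbb Z$, define

$$K(\xi,\eta)=\delta_{\xi\eta}-\sum_{i\ge0:\ \xi-\eta\in2^{i+1}\pi\mathbb Z}\hat\psi(2^{-i}\xi)\overline{\hat\psi(2^{-i}\eta)}.$$

Let $K_\omega$ be the resulting matrix indexed by $\omega+2\pi\mathbb Z$. Its entries are continuous in ω, since the series converges locally uniformly. We can write

$$K_\omega=I-\sum_{i\ge0}\sum_{\Lambda}e_{i,\Lambda}e_{i,\Lambda}^*,\qquad e_{i,\Lambda}(\xi)=\hat\psi(2^{-i}\xi)\mathbf 1_\Lambda(\xi),\tag{11}$$

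where Λ runs over the $2^i$ cosets of $2^{i+1}\pi\mathbb Z$ contained in $\omega+2\pi\mathbb Z$.

*Step 1: Every $K_\omega$ has rank at most one.* By (1), the vectors $e_{i,\Lambda}$ are orthonormal for almost every ω. For such ω, the matrix $K_\omega$ is an orthogonal projection. By (2), $K(\xi,\xi)=\sum_{l\ge1}|\hat\psi(2^l\xi)|^2$ almost everywhere. Hence

$$\int_{-\pi}^\pi\operatorname{tr}K_\omega\,\mathrm d\omega=\sum_{l\ge1}2^{-l}\|\hat\psi\|_2^2=2\pi.\tag{12}$$

We claim that $K_\omega\ne0$ for every $|\omega|\le\pi$. By symmetry, take $\omega\ge0$. We have

$$K(\omega,\omega)\ge1-\frac{m^2\omega^{2\gamma}}{1-4^{-\gamma}}.$$

Under the first hypothesis, this is positive. Under the second, it is positive for $\omega\le\pi/2$. For $\pi/2<\omega\le\pi$, we instead bound the terms with $i=0$ by (10) and obtain

$$K(\omega,\omega)+K(\omega-2\pi,\omega-2\pi)\ge1-\frac{m^2}{3}\big(\omega^2+(2\pi-\omega)^2\big)\ge1-\frac{5\pi^2}{54}>0.$$

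This proves the claim. By (12), the rank is then one almost everywhere. All $2\times2$ minors are continuous in ω, so they vanish for every ω.

*Step 2: The matrix $K_\pi$.* Separating the term $i=0$ in the definition of $K$ gives

$$K(\xi,\eta)+\hat\psi(\xi)\overline{\hat\psi(\eta)}=\begin{cases}K(\xi/2,\eta/2),&\xi-\eta\in4\pi\mathbb Z,\\0,&\xi-\eta\in2\pi+4\pi\mathbb Z.\end{cases}\tag{13}$$

Since $\hat\psi(0)=0$, we have $K(0,\eta)=K(\eta,0)=\delta_{0\eta}$. By Step 1, all entries of $K_0$ other than $K(0,0)$ vanish. Applying (13) to the pair $(2\xi,2\eta)$ therefore yields

$$K(\xi,\eta)=\hat\psi(2\xi)\overline{\hat\psi(2\eta)},\qquad\xi,\eta\in\Omega.\tag{14}$$

*Step 3: Proof of Part 1.* The Fourier coefficients of $\mathrm{sq}(\cdot-\tau)$ are $2\mathrm e^{-\mathrm j\xi\tau}/(\mathrm j\xi)$, $\xi\in\Omega$. Define $F_\tau\in\ell_2(\Omega)$ by

$$F_\tau(\xi)=\frac{2\mathrm e^{-\mathrm j\xi\tau}}{\mathrm j\xi\,(-\mathrm j\xi)^\gamma},$$

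so that $\|F_\tau\|=b_\gamma$. The symmetric partial sums of the square wave converge boundedly almost everywhere. Hence, for any τ and any $\psi\in\mathcal W_1^\gamma$,

$$\sum_{\xi\in\Omega}\overline{F_\tau(\xi)}\,\hat\psi(2^{-i}\xi)\,\mathrm e^{-\mathrm j2^{-i}k\xi}=2^{-i\gamma}c_{ik}.\tag{15}$$

The series converges absolutely by (10).

The function $\tau\mapsto\sum_{\xi\in\Omega}\overline{F_\tau(\xi)}\hat\psi(2\xi)$ is continuous, and it is real because ψ is real. It changes sign when τ increases by one, so it vanishes at some τ. For this τ, (14) gives $F_\tau^*K_\pi F_\tau=0$. By (11),

$$b_\gamma^2=\sum_{i\ge0}\sum_\Lambda|F_\tau^*e_{i,\Lambda}|^2.$$

Here the use of (11) is legitimate: Bessel's inequality for the $e_{i,\Lambda}$ passes from almost every ω to $\omega=\pi$ by continuity, first for finitely supported vectors and then by density.

By (15) and Parseval's identity on $\mathbb Z/2^i\mathbb Z$, the inner sum equals $4^{-i\gamma}2^{-i}\sum_{k=0}^{2^i-1}c_{ik}^2$. This is the equality in (4). The inequality follows from $|c_{00}|\le\int_0^1|\mathrm A\phi|$ and $|c_{ik}|\le m$.

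*Step 4: Proof of Part 2.* Let $\gamma=1$. By (10), $\mathrm A\phi$ has an absolutely continuous version whose derivative has $L_2$-norm at most one on each unit interval. Thus $2|\mathrm A\phi(x)|=|\mathrm A\phi(x+1)-\mathrm A\phi(x)|\le1$.

Take $\xi,\xi'\in\pi+4\pi\mathbb Z$, and apply the second case of (13) with $\eta=-\xi'$. Using (14) and the fact that ψ is real, we obtain

$$\hat\psi(2\xi)\hat\psi(2\xi')+\hat\psi(\xi)\hat\psi(\xi')=0.$$

It follows that $\hat\psi(2\xi)=\mp\mathrm j\hat\psi(\xi)$ on $\pi+4\pi\mathbb Z$, with one sign throughout. By conjugation, $\hat\psi(2\xi)=\pm\mathrm e^{-\mathrm j\xi/2}\hat\psi(\xi)$ on all of Ω. Equivalently,

$$\hat\phi(2\xi)=\pm\tfrac12\mathrm e^{-\mathrm j\xi/2}\hat\phi(\xi),\qquad\xi\in\Omega.$$

Moreover, (13) with $\xi=\eta\in4\pi\mathbb Z\setminus\{0\}$ gives $\hat\phi(\xi)=0$ at these points. The two sides of (5) therefore have the same Fourier coefficients. ∎

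## Appendix C: Proof of Theorem 2

Write $\beta=1-\alpha$ and $H=1/(1+\alpha)$.

*Step 1: Two auxiliary functions.* For a continuous function $u$ on $[0,1]$, let

$$Ru(x)=\tfrac12\Big(u\big(\tfrac{1+x}2\big)+u\big(\tfrac{1-x}2\big)\Big).$$

The operator $R$ preserves integrals over $[0,1]$. If $u$ is convex, then $Ru$ is convex and nondecreasing. If $u$ is also nondecreasing, the oscillation of $Ru$ equals $\frac12(u(0)+u(1))-u(\frac12)$, which is at most half that of $u$.

With $u_0(x)=-x^\alpha$, the series

$$C(x)=\sum_{k\ge1}\big(R^ku_0(x)-R^ku_0(0)\big)$$

therefore converges uniformly. Its sum is continuous, convex, and nondecreasing, with $C(0)=0$. The function $B(x)=x^\alpha-C(x)$ is concave, with $B(0)=0$ and $B(x)\le x^\alpha$.

By construction, $C+RB$ is constant. Integration identifies the constant:

$$C(x)+\tfrac12\Big(B\big(\tfrac{1+x}2\big)+B\big(\tfrac{1-x}2\big)\Big)=H.\tag{16}$$

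Taking $x=0$ and $x=1$ gives $B(\frac12)=H$ and $C(1)=2H-1$.

*Step 2: An inequality in one variable.* We show that

$$D(z):=(1-z)^\alpha+z^\alpha-C(1)-B(1-2z)-4\alpha Hz>0,\qquad0<z\le\tfrac12.\tag{17}$$

Use (16) at $x=1-2z$, together with $B(z)\le z^\alpha$. This gives

$$D(z)-\tfrac12D(\tfrac z2)\ge\big[(1-z)^\alpha-(1-2z)^\alpha\big]+\tfrac12\big[1-(1-\tfrac z2)^\alpha\big]+\tfrac12\big[z^\alpha-(\tfrac z2)^\alpha\big]-3\alpha Hz.$$

Each bracket is an integral of the convex function $\alpha t^{-\beta}$. Bound the first and third from below by the midpoint rule, and the second by $\alpha z/2$. With $y=3z/2$, we get

$$D(z)-\tfrac12D(\tfrac z2)\ge\frac{\alpha z}4\big(V-\theta(\beta)\big),$$

where

$$V=4(1-y)^{-\beta}+(2/y)^\beta,\qquad\theta(\beta)=\frac{10+\beta}{2-\beta}.$$

Apply the arithmetic–geometric mean inequality to $V$ in two ways, splitting its first term into four or into two equal parts. Since $y(1-y)^4\le256/3125$ and $y(1-y)^2\le4/27$,

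$$V\ge5\,(3125/128)^{\beta/5}>5\,(1.89)^\beta,\qquad V\ge\big(108\,(13.5)^\beta\big)^{1/3}.$$

The logarithms of these lower bounds are affine in β, while $\log\theta$ is convex on $[0,1]$. It therefore suffices to compare them at the endpoints of an interval.

- On $[0,\frac14]$, we have $5(1.89)^\beta\ge\theta(\beta)$, because $\theta(0)=5$, $\theta(\frac14)=41/7$, and $(41/35)^4<1.89$.
- On $[\frac14,1]$, the second bound exceeds $\theta(\beta)$, because $108(13.5)^{1/4}>205>(41/7)^3$ and $108\cdot13.5>11^3$.

Hence $D(z)>\frac12D(z/2)$. The sequence $2^{-k}D(2^{-k}z)$ is thus strictly decreasing. It tends to zero, which proves (17).

*Step 3: An inequality in two variables.* For $n\ge|p|$, define the concave function

$$J(n,p)=\Big(\frac{n+p}2\Big)^\alpha+\Big(\frac{n-p}2\Big)^\alpha.$$

Set $C_\rho(n)=\rho^\alpha C(\min\{n/\rho,1\})$ for $n\ge0$, and $B_\rho(p)=\rho^\alpha B(p/\rho)$ for $0\le p\le\rho$. We claim that

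$$J(n,p)-C_\rho(n)-B_\rho(p)\ \ge\ 2\alpha H\int_p^n\max\{t,\rho\}^{-\beta}\mathrm dt\tag{18}$$

for $0\le p\le\rho$ and $n\ge p$, with strict inequality if $n>p$.

By homogeneity, take $\rho=1$. The difference of the two sides is concave in $n\in[p,1]$. It vanishes at $n=p$ and equals $D((1-p)/2)$ at $n=1$. Thus (17) settles the case $n\le1$.

For $n>1$, convexity of $t^{-\beta}$ shows that the derivative of the difference with respect to $n$ is at least $\alpha(2^\beta-2H)n^{-\beta}$. This is positive because $2^\alpha<1+\alpha$. The claim follows.

*Step 4: Averaging.* If $\rho<1$, extend $B_\rho$ continuously to $\mathbb R$, making it affine on both sides of $[0,\rho]$ with the same slope

$$\ell=\frac{1-\rho^\alpha}{1-\rho}\le\alpha\rho^{-\beta}.$$

For every ρ and every $|v|\le1$, (16) now gives

$$C_\rho(|v|)+\tfrac12\Big(B_\rho\big(\tfrac{\rho+v}2\big)+B_\rho\big(\tfrac{\rho-v}2\big)\Big)=H\rho^\alpha.$$

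When $|v|>\rho$, this holds because the two affine contributions cancel.

Let $x$ be uniform on $[0,1]$. Then $\mathrm Af(2x-\frac12)$ has a symmetric law, and its modulus has the law of $|\mathrm Af(x)|$. By (6), it follows that $\int_0^1\big(C_\rho(|\mathrm Af|)+B_\rho(\mathrm Pf)\big)=H\rho^\alpha$.

Put $p(x)=\mathrm Pf(x)$ and $n(x)=\sum_k|f(x+k)|$. Since $n\ge|\mathrm Af|$ and $C_\rho$ is nondecreasing,

$$\int_0^1\big(C_\rho(n)+B_\rho(p)\big)\,\mathrm dx\ge H\rho^\alpha.\tag{19}$$

Subadditivity of $t^\alpha$, applied separately to the positive and the negative terms, gives

$$\sum_k|f(x+k)|^\alpha\ge J\big(n(x),p(x)\big).\tag{20}$$

If $\rho\ge1$, then $0\le p\le\rho$, and (18)–(20) give $\int|f|^\alpha\ge H\rho^\alpha\ge H$. Equality requires $\rho=1$ and $n=p$ almost everywhere, that is, $f\ge0$. This proves the theorem for $\rho\ge1$.

*Step 5: The case $2/3\le\rho<1$.* Here (6) gives $-\rho/2\le p\le1$. Let $\kappa=2H\ell$ and

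$$S(n,p)=J(n,p)-C_\rho(n)-B_\rho(p)-\kappa(n-p).$$

We show that $S(n,p)\ge0$ for $|p|\le n\le1$ and $p\ge-\rho/2$, with strict inequality if $n>p$. There are three cases.

- Let $0\le p\le\rho$. The function $\max\{t,\rho\}^{-\beta}$ is nonincreasing. Its mean on $[p,n]$ is therefore at least its mean on $[\rho,1]$, which is $\ell/\alpha$. The assertion follows from (18).
- Let $\rho\le p\le n\le1$. The function $S$ is concave on this triangle. It vanishes at the vertices $(\rho,\rho)$ and $(1,1)$, and it is positive at $(1,\rho)$ by the first case.
- Let $p=-r$ with $0<r\le\rho/2$. Then $S(n,-r)-S(n,r)=B_\rho(r)-(2\kappa-\ell)r$. Concavity and $B(\frac12)=H$ give $B_\rho(r)\ge2H\rho^{-\beta}r$. On the other hand, $2\kappa-\ell=(3-\alpha)H\ell\le\alpha(3-\alpha)H\rho^{-\beta}<2H\rho^{-\beta}$. Hence $S(n,-r)>S(n,r)\ge0$.

Define $N(n)=n$ for $n\le1$, and $N(n)=1+0.3(n-1)$ for $n>1$. We claim that, almost everywhere,

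$$\sum_k|f(x+k)|^\alpha\ge C_\rho(n)+B_\rho(p)+\kappa\big(N(n)-p\big),\tag{21}$$

with strict inequality where $n>p$. For $n\le1$, this follows from (20) and the bound on $S$.

For $n>1$, shrink the positive terms $f(x+k)$ by a total of $(n-1)/2$, and do the same with the negative terms. This is possible because $|p|\le1$. The new sequence has sum $p$ and absolute sum $1$. Since $|f|\le1.1$, its sum of αth powers is smaller by at least $\alpha(1.1)^{-\beta}(n-1)$. This amount exceeds $0.3\kappa(n-1)$, because $\kappa\le2\alpha(1.5)^\beta$ and $0.6\,(1.65)^\beta<1$. Applying the case $n=1$ to the new sequence, and noting that $C_\rho(n)=C_\rho(1)$, proves (21).

Since $|\mathrm Af|\le\min\{n,1\}$, we have $N(n)\ge0.7|\mathrm Af|+0.3n$. Thus (7) gives $\int_0^1N(n)\ge\frac12$. Also, $\int_0^1p=\rho/2$. Integrating (21) and using (19), we conclude that

$$\int|f|^\alpha\ge H\rho^\alpha+\kappa\,\frac{1-\rho}2=H.$$

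Equality would force $n=p$ almost everywhere. Then $\int_0^1|\mathrm Af|\le\int|f|=\rho/2<1/2$, contrary to (7). The inequality is therefore strict when $\rho<1$. ∎

## Appendix D: Proof of Lemma 2

Let $W(t)=\int(u-t)_+$ for $t\ge0$. For almost every $t$, the measure of $\{u>t\}$ is $-W'(t)$. On a component $I$ of this set, with midpoint $c$,

$$\int_I(u-t)=-\int_I(x-c)u'(x)\,\mathrm dx\le\Big(\frac{|I|^3}{12}\int_Iu'^2\Big)^{1/2}.$$

Summing over the components gives $W\le(E/3)^{1/2}(-W')^{3/2}$. Hence $(W^{1/3})'\le-(9E)^{-1/3}$ as long as $W>0$. It follows that

$$W(t)\le\frac X2\Big(1-\frac tL\Big)_+^3,\qquad L^3=\frac{9XE}2.$$

We now use the identity $x^\alpha=\alpha\beta\int_0^\infty\min\{x,t\}\,t^{\alpha-2}\mathrm dt$ and integrate by parts:

$$\int u^\alpha=\alpha\beta\int_0^\infty\Big(\frac X2-W(t)\Big)t^{\alpha-2}\mathrm dt\ge\frac{3\alpha X}{2L}\int_0^L\Big(1-\frac tL\Big)^2t^{\alpha-1}\mathrm dt=\frac{XL^{-\beta}}{(1+\alpha)(1-\beta/3)}.$$

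The lemma follows from $(1-\beta/3)^{-1}\ge\mathrm e^{\beta/3}$ and $2\mathrm e/9>3/5$. ∎

## Appendix E: Proof of Part 2 of Theorem 3

Consider the standard family of four-tap orthogonal filters

$$\begin{aligned}h_0&=\tfrac12(1-\sin2t+\cos2t),&h_1&=\tfrac12(1+\sin2t+\cos2t),\\h_2&=\tfrac12(1+\sin2t-\cos2t),&h_3&=\tfrac12(1-\sin2t-\cos2t).\end{aligned}$$

The value $t=0$ gives the Haar filter. For small $|t|$, the frequency response has no zero on $[-\pi/2,\pi/2]$. By [14, Ch. 6], the equation $\varphi_t=\sum_kh_k\varphi_t(2\cdot-k)$ then defines an orthonormal scaling function with integral one and support in $[0,3]$. The associated wavelet is $\psi_t=\sum_k(-1)^kh_{1-k}\varphi_t(2\cdot-k)$.

We have $\sum_kh_k\zeta^k=(1+\zeta)(h_0+\zeta\sin2t+h_3\zeta^2)$. For small $t>0$, the difference scheme given by the second factor has norm

$$\max\{|h_0|+|h_3|,\sin2t\}=\max\{\cos2t,\sin2t\}<1.$$

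A subdivision scheme with a contractive difference scheme converges uniformly [15]. Hence $\varphi_t$ and $\psi_t$ are continuous for such $t$.

Let $\Phi_t(x)=\int_{-\infty}^x\varphi_t$. On the Banach space of continuous functions supported in $[0,3]$, define $M_tu=\frac12\sum_kh_k(t)u(2\cdot-k)$. Then

$$(I-M_t)(\Phi_t-\Phi_0)=\tfrac12\sum_k\big(h_k(t)-h_k(0)\big)\Phi_0(2\cdot-k).$$

Since $M_0^iu=2^{-i}\sum_{k=0}^{2^i-1}u(2^i\cdot-k)$, we have $\|M_0^i\|\le3\cdot2^{-i}$. Thus $I-M_t$ is invertible near $t=0$, and $\Phi_t$ is differentiable in $t$ in the uniform norm.

Denote derivatives at $t=0$ by a dot. From $\dot h=(-1,1,1,-1)$, we get $(I-M_0)\dot\Phi=T(\cdot-1)-T$. Each term of the Neumann series telescopes in $k$, which gives

$$\dot\Phi=G(\cdot-1)-G,\qquad G(x)=\sum_{i\ge0}2^{-i}T(2^ix).$$

The function $G$ is supported in $[0,1]$ and satisfies $0<G\le1$ on $(0,1)$.

The primitive of $\psi_t$ is $\phi_t=\frac12\sum_k(-1)^kh_{1-k}\Phi_t(2\cdot-k)$, and it is supported in $[-1,2]$. On $[0,1]$, its derivative in $t$ is

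$$\dot\phi(x)=x-1+G(2x-1)-\tfrac12G(2x).$$

For $0<x<\frac12$, it follows that

$$\dot\phi(x)+\dot\phi(1-x)=-1+G(1-2x)-\tfrac12G(2x)<0.$$

When $\alpha>1$, the function $|\cdot|^\alpha$ is continuously differentiable, with derivative zero at the origin. By the symmetry of $\phi_0=T$,

$$\frac{\mathrm d}{\mathrm dt}\int|\phi_t|^\alpha\,\Big|_{t=0}=\alpha\int_0^{1/2}x^{\alpha-1}\big(\dot\phi(x)+\dot\phi(1-x)\big)\mathrm dx<0.$$

Hence $\|\phi_t\|_\alpha<\|T\|_\alpha$ for small $t>0$, and Lemma 1 completes the proof. ∎

## Appendix F: Proof of Theorem 4

Let $N_r$ be the cardinal B-spline of order $r$, supported in $[0,r]$, and put

$$g(x)=\sum_{k=0}^{2\gamma-2}(-1)^kN_{2\gamma}(k+1)\,N_{2\gamma}(2x-k).$$

We use the following facts from [16], [17]. The function $g^{(\gamma)}$ is a multiple of the semiorthogonal spline wavelet of Chui and Wang. Orthonormalizing its integer shifts gives $\psi_\gamma^{\mathrm{BL}}$, up to sign and integer shift. Thus we may take

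$$\phi=\sum_kr_k\,g(\cdot-k),\qquad\sum_kr_k\mathrm e^{-\mathrm jk\omega}=c\,\big(Q(\omega)Q(\tfrac\omega2)Q(\tfrac\omega2+\pi)\big)^{-1/2},$$

with $c>0$. Here $Q(\omega)=\prod_{l=1}^{\gamma-1}|1+\lambda_l\mathrm e^{\mathrm j\omega}|^2$, with $0<\lambda_l<1$, is proportional to $\sum_k|\hat N_\gamma(\omega+2\pi k)|^2$. The coefficients $r_k$ decay exponentially, so $\phi\in L_1$. We show that $\phi\cdot\mathrm{sq}$ has one sign.

First consider $g$, which is supported in $[0,2\gamma-1]$. It vanishes at each integer $n$, since the substitution $k\mapsto2n-1-k$ changes the sign of the sum defining $g(n)$. By the local linear independence of B-splines, $g$ does not vanish identically on any of the $2\gamma-1$ unit intervals of its support. Hence $g'$ changes sign inside each of them.

But $g'$ is a combination of $2\gamma$ consecutive B-splines. By the variation-diminishing property, it has at most $2\gamma-1$ sign changes [18]. It therefore has exactly one in each unit interval and no others. So $g$ has one sign on each interval, and these signs alternate. In other words, $g\cdot\mathrm{sq}$ has one sign.

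Next, $Q(\frac\omega2)Q(\frac\omega2+\pi)=\prod_l|1-\lambda_l^2\mathrm e^{\mathrm j\omega}|^2$. Consequently,

$$\begin{aligned}\sum_k(-1)^kr_k\mathrm e^{-\mathrm jk\omega}&=c\prod_l\big|(1-\lambda_l\mathrm e^{\mathrm j\omega})(1+\lambda_l^2\mathrm e^{\mathrm j\omega})\big|^{-1}\\&=c\exp\Big(\sum_l\sum_{n\ge1}\frac{\lambda_l^n+(-\lambda_l^2)^n}{n}\cos n\omega\Big).\end{aligned}$$

The exponent has nonnegative Fourier coefficients, and so does its exponential. Thus $(-1)^kr_k\ge0$ for all $k$.

It follows that $\phi\cdot\mathrm{sq}=\sum_k(-1)^kr_k\,(g\cdot\mathrm{sq})(\cdot-k)$ has one sign. By (15) with $i=k=\tau=0$, the Cauchy–Schwarz inequality, and (10),

$$\|\phi\|_1=\Big|\int\phi\cdot\mathrm{sq}\Big|=\Big|\sum_{\xi\in\Omega}\overline{F_0(\xi)}\,\hat\psi(\xi)\Big|\le b_\gamma.\qquad∎$$
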